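# On Reaching the Genie-Aided Cramér–Rao Bound: An Oracle Inequality for Every Matrix and Every Support under Generic Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babadi, Kalouptsidis and Tarokh showed that the genie-aided Cramér–Rao bound of noisy compressed sensing is asymptotically achievable for Gaussian matrices. Niazadeh, Babaie-Zadeh and Jutten extended the analysis to matrices generated under a concentration inequality. Here we make no assumption on the matrix or on the support. For any real matrix we construct an estimator that knows neither the support nor its size, and we bound its distance from the genie-aided estimator at every support, dimension and noise level. The bound depends only on the singular values of the true columns together with a small random fraction of the others. The nonzero amplitudes must be independent, centered, of bounded density, and bounded above and away from zero. Any fixed signal of bounded dynamic range is also covered if the columns receive random signs and arbitrarily small random gains. Consequently, in the large-system, high-SNR limit, the genie-aided bound is achieved whenever it stays finite under a slight random enlargement of the support. Otherwise no estimator has bounded noise sensitivity on the enlarged supports. The estimator uses exhaustive search, and the constants are large.

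## I. Introduction

In noisy compressed sensing one observes
$$y=As+n,\qquad n\sim N(0,\sigma^2I_N),\tag{1}$$
where $A$ is a known real $N\times M$ matrix and $s$ has an unknown support $\tau$ of size $K$. The usual size parameters are $\alpha=K/N$ and $\beta=M/K$. For $S\subseteq\{1,\dots,M\}$, let $A_S$ consist of the columns indexed by $S$, and put $G_S=A_S^TA_S$.

If a genie reveals $\tau$, the Cramér–Rao bound on the mean square error (MSE) is
$$\text{CRB-S}=\sigma^2\operatorname{Tr}G_\tau^{-1},\tag{2}$$
and least squares on $\tau$ attains it. Under a uniqueness condition, the bound is the same when only $K$ is known [4]. It is a local bound, however, and ignores confusion between different supports. The question is when it can be reached without the genie.

Babadi et al. [1] used the joint typicality decoder of [3] to reach it asymptotically for Gaussian matrices, assuming $\alpha<1/(9+4\log(\beta-1))$ and suitable bounds on the amplitudes. Niazadeh et al. [2] argued that a matrix known to the estimator should be treated as deterministic. They studied matrices drawn from a distribution satisfying
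$$\mathbb P\big\{\big|\|Ax\|^2-N\|x\|^2\big|\ge tN\|x\|^2\big\}\le2e^{-Nc_0(t)},\qquad 0<t<1,\tag{3}$$
for every $x\neq0$. This is still a hypothesis about an ensemble. It does not say whether the bound is achievable for a given matrix at a given support.

Later work has followed two lines. For random signals and particular random ensembles, stable recovery is possible for all $\alpha<1$ [5], [6], and replica predictions cover further ensembles [7]. For structured or deterministic matrices, the known conditions are more restrictive:

- Coherence bounds handle every support, but only for $K=O(\sqrt N)$ [8].
- Random supports allow $K$ of order $N/\log M$ [9]. Without noise, they allow a small linear sparsity for subsampled unitary matrices [10].
- Analyses of best subset selection apply to any matrix, but assume a separation from every competing support [11].

In this paper we give a bound for an arbitrary pair $(A,\tau)$ that involves no minimum over competing supports. Fix $\omega>0$ and $B\ge2$. We call $s$ *admissible on $\tau$* if it vanishes outside $\tau$ and its entries on $\tau$:

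- are independent of each other and of $n$, with mean zero;
- satisfy $\omega/B\le|s_j|\le\omega$;
- have densities bounded by $B/\omega$.

The entries may have different laws. Our estimators know $A,\sigma,\omega,B$, but not these laws, $\tau$ or $K$.

Let $V_p$ be a random set containing each index independently with probability $p$. Choose $0<\gamma\le\varepsilon<1$, put $\lambda=\sigma^2/\omega^2$, and define
$$C_p(\tau)=\sigma^2\,\mathbb E\operatorname{Tr}(G_{\tau\cup V_p}+\lambda I)^{-1},\qquad \mathcal E(\tau)=\mathbb E\operatorname{Tr}\exp\Big(-\frac{G_{\tau\cup V_\varepsilon}}{\Lambda\lambda}\Big).\tag{4}$$
Here $\Lambda=e^{3L}$, and $L$ is an explicit constant depending only on $\varepsilon$ and $B$. Thus $C_p$ is a regularized Cramér–Rao bound of an enlarged support, while $\mathcal E$ is a smoothed count of the directions that the noise hides.

We construct estimators $\hat\tau$ and $\hat s$ such that, **for every $A$, every $\tau$ and every $s$ admissible on $\tau$**,
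$$\mathbb E|\hat\tau\triangle\tau|\le\frac{33}{\varepsilon}\mathcal E(\tau),\tag{5}$$
$$\sqrt{\mathbb E\|\hat s-s\|^2}\le\sqrt{\text{CRB-S}}+\sqrt{32\big(C_\gamma(\tau)-C_0(\tau)\big)+131L\omega^2\log(2/\gamma)\,\mathcal E(\tau)}.\tag{6}$$
The support may be clustered or chosen adversarially for the matrix. No coherence, norm or conditioning assumption is made.

We draw three consequences.

1. The same inequalities hold for every fixed signal of bounded dynamic range, after a small random rescaling of the columns with random signs.
2. If the limiting genie-aided bound of $\tau\cup V_\varepsilon$ is finite for some $\varepsilon>0$, then that of $\tau$ is achieved as $M\to\infty$ and then $\sigma\to0$.
3. For any matrix and support with CRB-S $=O(M\sigma^2)$, appending $\delta M$ Gaussian rows, for any fixed $\delta>0$, replaces the genie at high SNR.

The last two statements concern admissible signals. Our results do not contain those of [1], [2], which treat fixed amplitudes without gains. For arbitrary matrices some randomness of this kind is necessary, as an example in Section II shows.

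Several earlier ideas enter the proof. Generic amplitudes are known to improve noiseless uniqueness, as shown by Tropp [12] for incoherent dictionaries and by Rudra and Uurtamo [13] for codes over large alphabets. Deducing error correction from erasure correction follows Samorodnitsky [14] and Samorodnitsky and Sberlo [15]. In particular, Lemma A.2(b) is modelled on Samorodnitsky's inequality for binary matroids. Adding a sparse random set is the sprinkling method of percolation theory, and random column signs appear in [16].

The paper is organized as follows. Section II introduces a notion of typicality and proves that it separates the true support from all others. Section III applies this to the Cramér–Rao bound, and Section IV concludes. Three auxiliary lemmas are proved in the Appendix.

## II. Statement and proof of the main theorem

Replacing $y,s,A$ by $y/\sigma,\ s/\omega,\ \omega A/\sigma$, we take $\sigma=\omega=1$ in this section. Put $H=I+A^TA$ and $\|x\|_H^2=x^THx$. Let $\Sigma_S$ be $(I+G_S)^{-1}$, padded with zeros to size $M\times M$. Then
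$$m_S=\Sigma_SA^Ty$$
minimizes $\|y-Ax\|^2+\|x\|^2$ over vectors supported in $S$. With $z=A^Tn-s$,
$$m_S-s=\Sigma_Sz\qquad\text{for all }S\supseteq\tau.\tag{7}$$
For $T\subseteq S$ we have $\Sigma_SH\Sigma_T=\Sigma_T$. Hence $\Gamma=\Sigma_S-\Sigma_T$ satisfies
$$\Gamma H\Gamma=\Gamma,\qquad0\preceq\Gamma\preceq\Sigma_S\preceq I.\tag{8}$$

We use the constants
$$\eta=\frac\varepsilon{12},\quad L=\frac1\eta\log\frac{2^{15}B^3}{\eta^2},\quad\Lambda=e^{3L},\quad r=\frac{16e^{-L}}\eta,\quad\theta=\frac{e^{\varepsilon L}-1}{e^L-1}.$$
Writing $\ell=\log(1/\theta)$, they satisfy
$$r\le\frac1{6B},\qquad\Lambda r^2\ge\frac{32L}\eta,\qquad\theta\le\varepsilon,\qquad\ell\le(1-\varepsilon+\eta)L.\tag{9}$$
The last inequality follows from $\theta\ge\frac12e^{-(1-\varepsilon)L}$ and $\eta L\ge\log2$.

The joint typicality test of [1]–[3] examines the residual of a candidate support. We ask instead whether its fit stays in place when a few random columns are added.

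**Definition 2.1 (Stable Typicality).** For $u$ supported in $S$, let
$$d_S(u)=\min\{\|u-v\|_H^2:\ \operatorname{supp}v\subseteq S,\ \|v\|_\infty\le r\}.$$
Let $R$ be distributed as $V_\theta$. The *atypicality* and the *score* of a set $T$ are
$$\mathcal T(T)=\log\mathbb E_R\exp\Big(\tfrac18d_{T\cup R}(m_{T\cup R}-m_T)\Big),\qquad J(T)=\Big(1-\frac\varepsilon2\Big)L|T|+\mathcal T(T).$$

Both are nonnegative functions of the observed data.

**Theorem 2.1 (Separation of the True Support).** *Let $A$ and $\tau$ be arbitrary, and let $s$ be admissible on $\tau$. There is a random variable $Z\ge0$ with $\mathbb Ee^{Z/3}\le\exp(eL\,\mathcal E(\tau))$ such that*
$$J(T)-J(\tau)\ge\frac{\varepsilon L}4|T\triangle\tau|-Z\qquad\text{for all }T.\tag{10}$$
*Consequently, any minimizer $\hat\tau$ of $J$ satisfies (5), and for all $t>0$,*
$$\mathbb P\{|\hat\tau\triangle\tau|\ge33(\mathcal E(\tau)+t)/\varepsilon\}\le e^{-t}.$$

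The proof weighs the false indices of $T$ against its missed indices. Placing one false index in $R$ costs about $(1-\varepsilon)L$ in log-probability. Missing an index requires a poorly measured vector to reproduce a generic amplitude, which costs about $L$. The difference gives the margin in (10).

We need some notation and two lemmas. Let $\lambda_k(S)$ be the eigenvalues of $I+G_S$. Let $P_S$ project onto the eigenvectors with $\lambda_k(S)\le\Lambda$, and let $\nu(S)$ be its rank. Put
$$f(S)=\sum_k\min\{1,e^{1-\lambda_k(S)/\Lambda}\},\qquad\bar f=\mathbb Ef(\tau\cup V_\varepsilon).$$
Then $\nu\le f$ and $\bar f\le e\,\mathcal E(\tau)$. By Lemma A.1, adding an index to $S$ increases $f$ by an amount in $[0,1]$. Lemma A.2(b) therefore gives
$$\mathbb E_Re^{Lf(\tau\cup R)}\le e^{L\bar f}.\tag{11}$$

**Lemma 2.2.** *Fix $S\supseteq\tau$. For both $u=m_S-s$ and $u=m_S-m_\tau$,*
$$\mathbb E\exp(d_S(u)/8)\le e^{f(S)}.$$

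*Proof.* The function $\exp(d_S/8)$ is convex. By (7), (8) and Lemma A.3, it suffices to treat $u\sim N(0,2\Sigma_S)$.

Write $u=P_Su+w$. The two parts are independent and $H$-orthogonal. Let $\mathcal C$ be the set of vectors in $\mathbb R^S$ that are annihilated by $P_S$ and have sup norm at most $r$. Then
$$d_S(u)\le\|P_Su\|_H^2+\operatorname{dist}_H(w,\mathcal C)^2.$$
The first term is twice a $\chi^2$ variable with $\nu(S)$ degrees of freedom, so it contributes the factor $2^{\nu(S)/2}$.

For the second term we use Maurey's inequality [17]: a standard Gaussian vector $\xi$ and a closed set $\mathcal D$ satisfy $\mathbb E\exp(\operatorname{dist}(\xi,\mathcal D)^2/4)\le1/\mathbb P\{\xi\in\mathcal D\}$. Applied to $(I+G_S)^{1/2}w/\sqrt2$, in the subspace where this vector lives, it gives
$$\mathbb E\exp\big(\operatorname{dist}_H(w,\mathcal C)^2/8\big)\le1/\mathbb P\{\|w\|_\infty\le r\}.$$

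Let $v_j=\operatorname{Var}w_j$, so that $v_j\le2/\Lambda\le r^2/4$. Put $\phi(v)=e^{-r^2/(2v)}$ and $\phi(0)=0$. Šidák's inequality for centered Gaussian vectors [18] yields
$$\mathbb P\{\|w\|_\infty\le r\}\ge\prod_j\mathbb P\{|w_j|\le r\}\ge\prod_j(1-\phi(v_j))\ge\exp\Big(-2\sum_j\phi(v_j)\Big).$$
The function $\phi$ is convex on $[0,r^2/4]$, and the diagonal of a covariance matrix is majorized by its eigenvalues. Hence
$$2\sum_j\phi(v_j)\le2\sum_{\lambda_k>\Lambda}e^{-r^2\lambda_k/4}\le\sum_{\lambda_k>\Lambda}e^{1-\lambda_k/\Lambda}.$$
Multiplying the two factors proves the lemma. ∎

Next, fix an orthonormal basis of the range of $P_S$. Let $\mathcal L_S$ be the lattice it generates, scaled by $r\sqrt\eta$. Put $\rho=(1-\eta)L$ and
$$q(x)=\#\{j\in\tau:|x_j-s_j|\le3r\},\qquad W_S=\sum_{x\in\mathcal L_S}\exp\Big(\rho\,q(x)-\frac\eta{32}\|x\|^2\Big).$$

**Lemma 2.3.** *For every $S\supseteq\tau$, we have $W_S\ge1$ and $\mathbb EW_S\le e^{L\nu(S)}$.*

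*Proof.* The term $x=0$ gives $W_S\ge1$. Now fix $x$. An index $j$ can count towards $q(x)$ only if $|x_j|\ge1/B-3r\ge1/(2B)$. There are at most $4B^2\|x\|^2$ such indices. They count independently, each with probability at most $6rB$. Thus
$$\mathbb Ee^{\rho q(x)}\le\exp(24rB^3e^\rho\|x\|^2)\le\exp(\eta\|x\|^2/64),$$
because $24rB^3e^\rho=384\eta/2^{15}$. Summing over the lattice,
$$\mathbb EW_S\le\Big(\sum_{k\in\mathbb Z}e^{-\eta^2r^2k^2/64}\Big)^{\nu(S)}\le\Big(1+\frac{8\sqrt\pi}{\eta r}\Big)^{\nu(S)}\le\Big(\frac{16}{\eta r}\Big)^{\nu(S)}=e^{L\nu(S)}.\qquad∎$$

*Proof of Theorem 2.1.* Define
$$Z_1=\mathcal T(\tau),\qquad Z_2=\log\mathbb E_R\exp\big(d_{\tau\cup R}(m_{\tau\cup R}-s)/8\big),\qquad Z_3=\log\mathbb E_RW_{\tau\cup R}.$$
These variables are nonnegative. By the two lemmas and (11), $\mathbb Ee^{Z_i}\le e^{L\bar f}$ for each $i$. Set
$$Z=Z_1+Z_3+\eta(Z_2+L\bar f).$$
Since $2+2\eta\le3$, Hölder's inequality gives $\mathbb Ee^{Z/3}\le e^{L\bar f}$, as required. The proof of (10) is now deterministic.

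Fix $T$, and put $U=T\setminus\tau$, $D=\tau\setminus T$ and $k=|U|+|D|$. For a realization of $R$, let
$$S=\tau\cup T\cup R,\qquad d=d_S(m_S-s),\qquad d'=d_S(m_S-m_T).$$
Since $s-m_T=(m_S-m_T)-(m_S-s)$, there are vectors $v,u$ supported in $S$ with
$$s-m_T=v+u,\qquad\|v\|_\infty\le2r,\qquad\|u\|_H^2\le2(d+d').$$

Round the coefficients of $P_Su$ in the lattice basis towards zero. This produces $x\in\mathcal L_S$ with
$$\|x\|^2\le\|u\|_H^2,\qquad\|u-x\|^2\le\|u\|_H^2/\Lambda+\eta r^2\nu(S).$$
The vector $m_T$ vanishes on $D$. Hence every $j\in D$ with $|u_j-x_j|\le r$ counts towards $q(x)$, and
$$q(x)\ge|D|-\frac{\|u\|_H^2}{\Lambda r^2}-\eta\nu(S).$$
Keeping only this term of $W_S$, and using $\rho/(\Lambda r^2)\le\eta/32$, we obtain
$$\rho|D|\le\log W_S+\eta L\nu(S)+\eta(d+d')/8.\tag{12}$$

We average (12) over $R$. Lemma A.2(a), applied twice with base set $\tau$ and once with base set $T$, gives
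$$\mathbb E_R\log W_S\le\ell|U|+Z_3,\qquad\mathbb E_R\frac d8\le\ell|U|+Z_2,\qquad\mathbb E_R\frac{d'}8\le\ell|D|+\mathcal T(T).$$
Also $\mathbb E_R\nu(S)\le|U|+\mathbb E_Rf(\tau\cup R)\le|U|+\bar f$, since $\theta\le\varepsilon$. Substituting these bounds and using $\ell\le(1-\varepsilon+\eta)L\le L$,
$$L|D|-(1-\varepsilon)L|U|\le3\eta Lk+\mathcal T(T)+Z_3+\eta(Z_2+L\bar f).$$
The left side equals $\frac\varepsilon2Lk-(1-\frac\varepsilon2)L(|T|-|\tau|)$. As $3\eta=\varepsilon/4$, this is (10).

A minimizer of $J$ therefore has $|\hat\tau\triangle\tau|\le4Z/(\varepsilon L)$. Jensen's inequality gives
$$\mathbb EZ\le3eL\,\mathcal E(\tau),\tag{13}$$
and (5) follows because $12e<33$. The tail bound is Markov's inequality for $e^{Z/3}$. ∎

Two examples explain the form of the theorem.

*The enlargement and the factor $1/\varepsilon$ are needed.* Take $A=(b\ \ b)$. With a common amplitude law, the supports $\{1\}$ and $\{2\}$ give the same distribution of $y$. Every estimator thus has $\mathbb E|\hat\tau\triangle\tau|\ge1$ for one of them. As $b\to\infty$, CRB-S tends to zero and $\mathcal E(\tau)\to\varepsilon$.

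*The amplitudes cannot be fixed.* Take $M$ even, $A=b(I-\mathbf 1\mathbf 1^T/M)$ and $|\tau|=M/2$. The signals $\mathbf 1_\tau$ and $-\mathbf 1_{\tau^c}$ have the same image, so every estimator makes at least $M/2$ expected errors on one of them. Yet $\mathcal E\to\varepsilon^{M/2}$ for both supports as $b\to\infty$.

## III. The Cramér–Rao lower bound and the stably typical estimator

We return to general $\sigma$ and $\omega$, so that $m_S=(G_S+\lambda I)^{-1}A_S^Ty$ on $S$. We first record what the genie can and cannot do.

**Lemma 3.1 (Genie-Aided Estimation).**

*(a) If $s$ is admissible on $\tau$, then $\mathbb E\|m_\tau-s\|^2\le C_0(\tau)\le$ CRB-S.*

*(b) Suppose the entries on $\tau$ are independent with the admissible density $(2/\omega)\sin^2(2\pi x/\omega)$ on $\omega/2\le|x|\le\omega$. Then every estimator, even one that knows $\tau$, has MSE at least $\sigma^2\operatorname{Tr}(G_\tau+16\pi^2\lambda I)^{-1}$.*

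*Proof.* In the units of Section II, $\mathbb Ezz^T\preceq H$. Hence $\mathbb E\|\Sigma_\tau z\|^2\le\operatorname{Tr}\Sigma_\tau$, which is (a). The Van Trees inequality [19] bounds the error matrix below by the inverse of the sum of the data and prior Fisher informations. These are $G_\tau/\sigma^2$ and $16\pi^2I/\omega^2$, which gives (b). ∎

A few support errors can still cause a large estimation error when $A$ is badly conditioned. We therefore add a second term to the score.

**Definition 3.1 (Stably Typical Estimator).** Let $h=\log(2/\gamma)$, and let $R'$ be distributed as $V_{\theta'}$ with $\theta'=(e^\gamma-1)/(e-1)$. Put
$$\mathcal T'(T)=\log\mathbb E_{R'}\exp\frac{\|m_{T\cup R'}-m_T\|^2}{8\omega^2}.$$
The estimator chooses a set $\hat T$ minimizing $J(T)+\mathcal T'(T)/h$ and outputs $\hat s=m_{\hat T}$.

**Theorem 3.2 (Oracle Inequality).** *For every $A$, every $\tau$ and every $s$ admissible on $\tau$,*
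$$\mathbb E\|\hat s-m_\tau\|^2\le32\big(C_\gamma(\tau)-C_0(\tau)\big)+131L\omega^2\log(2/\gamma)\,\mathcal E(\tau).\tag{14}$$
*In particular, (6) holds.*

*Proof.* Take $\sigma=\omega=1$ and put $k=|\hat T\triangle\tau|$. Since $\varepsilon L/4\ge1$, the optimality of $\hat T$ and (10) give
$$hk+\mathcal T'(\hat T)\le hZ+\mathcal T'(\tau).$$
For $S=\tau\cup\hat T\cup R'$,
$$\|m_{\hat T}-m_\tau\|^2\le2\|m_S-m_\tau\|^2+2\|m_S-m_{\hat T}\|^2.$$
Average over $R'$ and apply Lemma A.2(a) to each term, noting that $\log(1/\theta')\le h$. This yields
$$\|m_{\hat T}-m_\tau\|^2\le16\big(hk+\mathcal T'(\tau)+\mathcal T'(\hat T)\big)\le16hZ+32\mathcal T'(\tau).\tag{15}$$

For fixed $S\supseteq\tau$, let $\Gamma=\Sigma_S-\Sigma_\tau$. By (7), (8) and Lemma A.3,
$$\mathbb E\exp(\|m_S-m_\tau\|^2/8)\le\det(I-\Gamma/2)^{-1/2}\le\exp(\operatorname{Tr}\Sigma_S-\operatorname{Tr}\Sigma_\tau).$$
The function $S\mapsto\operatorname{Tr}\Sigma_S$ has increments in $[0,1]$. Jensen's inequality and Lemma A.2(b), with $a=1$ and $p=\gamma$, give
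$$\mathbb E\mathcal T'(\tau)\le C_\gamma(\tau)-C_0(\tau).$$
Now (14) follows from (13), (15) and $48e<131$. Lemma 3.1(a) and the triangle inequality give (6). ∎

The randomness of the amplitudes can be moved into the matrix. This returns us to the framework of [2], in which the signal is fixed and the matrix is randomly generated but known.

**Corollary 3.3 (Fixed Signals).** *Let $A_0$ be any matrix, and let $0<\delta\le1$ and $Q\ge1$. Put $A=A_0\operatorname{diag}(g)$, where the $g_j$ are independent, uniform on $\{1\le|x|\le1+\delta\}$, and known to the estimator. There are estimators satisfying (5) and (6) for every fixed $s$ whose nonzero magnitudes lie in $[\mu,Q\mu]$. Expectations are over $g$ and $n$, and the right sides are computed from $A_0$ with $\omega=2Q\mu$ and $B=2Q/\delta$.*

*Proof.* We have $y=A_0x+n$ with $x_j=g_js_j$, and $x$ is admissible on $\tau$. Estimate $x$ and divide coordinate $j$ by $g_j$. This does not increase the error. ∎

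The values of CRB-S for $A_0$ and $A$ differ by a factor of at most $(1+\delta)^2$.

For the asymptotic statements we need a bound on the first term of (14). For $t>0$, write
$$\frac1{x+\lambda}=\min\Big\{\frac1{x+\lambda},\frac1t\Big\}+\Big(\frac1{x+\lambda}-\frac1t\Big)_+.$$
Apply Lemma A.1 to both parts and use $\gamma\le\varepsilon$. If $x_k$ are the eigenvalues of $G_{\tau\cup V_\varepsilon}$, we get
$$C_\gamma(\tau)-C_0(\tau)\le\frac{\sigma^2\gamma M}t+\sigma^2\,\mathbb E\sum_k\Big(\frac1{x_k+\lambda}-\frac1t\Big)_+.\tag{16}$$

Consider now a sequence of pairs $(A,\tau)$ indexed by $M$, with $\omega$ and $B$ fixed. The pairs may be random, in which case admissibility is understood conditionally and expectations include them. When the measures $M^{-1}\mathbb E\sum_k\delta_{x_k}$ of the eigenvalues of $G_{\tau\cup V_p}$ converge weakly to a measure $\Pi_p$, put
$$\kappa(p)=\int x^{-1}\,d\Pi_p(x)\in[0,\infty].$$
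This is the limiting genie-aided bound, in units of $M\sigma^2$.

**Theorem 3.4 (Criterion for Asymptotic Achievability).** *Assume that the limits $\Pi_p$ used below exist.*

*(a) If $\kappa(\varepsilon)<\infty$ for some $\varepsilon\in(0,1)$, then for signals admissible on $\tau$ the stably typical estimator satisfies*
$$\limsup_{\gamma\to0}\ \limsup_{\sigma\to0}\ \limsup_{M\to\infty}\frac{\mathbb E\|\hat s-s\|^2}{M\sigma^2}\le\kappa(0).$$

*(b) Let $0\le p<1$, and let $s$ have the law of Lemma 3.1(b) on $\tau\cup V_p$. Every estimator $\tilde s$ satisfies*
$$\liminf_{\sigma\to0}\ \liminf_{M\to\infty}\frac{\mathbb E\|\tilde s-s\|^2}{M\sigma^2}\ge\kappa(p).$$

*Proof.* For (a), divide (14) by $M\sigma^2$ and let $M\to\infty$. By (16), the first term is at most
$$32\Big(\frac\gamma t+\int_{x<t}x^{-1}d\Pi_\varepsilon\Big).$$
With $t=\sqrt\gamma$, this tends to zero as $\gamma\to0$.

For fixed $\gamma$, the second term is a constant times $\int\lambda^{-1}e^{-x/(\Lambda\lambda)}d\Pi_\varepsilon$. The integrand is at most $\Lambda/x$, and it tends to zero with $\lambda$ for every $x>0$. Since $\kappa(\varepsilon)<\infty$, dominated convergence applies.

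Finally, $\mathbb EC_0(\tau)/(M\sigma^2)\to\int(x+\lambda)^{-1}d\Pi_0\le\kappa(0)$, so Lemma 3.1(a) proves (a). Part (b) follows from Lemma 3.1(b) and monotone convergence. ∎

Thus the value $\kappa(0)$ in (a) is optimal. If $\kappa(\varepsilon)=\infty$ for all $\varepsilon>0$, then every estimator has unbounded noise sensitivity on arbitrarily slight enlargements of $\tau$.

For example, let $\sqrt N A$ have i.i.d. entries from a fixed law with mean zero and variance one. Let $\tau$ be any deterministic support with $K/N\to\alpha<1$ and $M/K\to\beta$. The Marchenko–Pastur theorem [20] gives $\kappa(\varepsilon)<\infty$ for small $\varepsilon$, and $\kappa(0)=1/(\beta(1-\alpha))$. No concentration inequality is needed.

The hypothesis of (a) also holds for real equiangular tight frames with $N/M$ converging in $(0,1)$ and Bernoulli supports of smaller density. There the limit is a MANOVA law [21, Theorem 1.9], which is bounded away from zero after the unused coordinates are removed.

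When the enlarged support is well conditioned, the dimension and the SNR may grow together.

**Corollary 3.5.** *Let $s$ be admissible on a deterministic support $\tau$, with $B$ fixed and $M\to\infty$. For suitable $\varepsilon$ and $\gamma$, the following hold with probability tending to one over the matrix.*

*(a) Let $A$ satisfy (3), with $M/K\to\beta<\infty$ and $K/N\to\alpha$, where $0<\alpha<\min\{1,c_0(1/4)/\log24\}$. If $N\omega^2/\sigma^2\to\infty$ at most polynomially in $M$, then*
$$\mathbb E\|\hat s-s\|^2\le\text{CRB-S}+o(\sigma^2).$$

*(b) Let $A_0$ be any matrix whose CRB-S at $\tau$ is at most $bM\sigma^2$, with $b$ fixed. Form $A$ by appending $\lceil\delta M\rceil$ rows of i.i.d. $N(0,1/M)$ entries, with $\delta\in(0,1)$ fixed. If $\omega/\sigma\to\infty$ at most polynomially in $M$, then*
$$\mathbb E\|\hat s-s\|^2\le\text{CRB-S}(A_0)+o(M\sigma^2).$$

*Proof.* Suppose first that $G_{\tau\cup V_\varepsilon}\succeq aI$ except with probability $e^{-cM}$, and that $X=a/\lambda\to\infty$ at most polynomially. Take $\gamma=1/X$, and $t=a$ in (16). Averaged over $A$, the right side of (14) is at most
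$$\frac{M\sigma^2}a\Big[\frac{32}X+32Xe^{-cM}+131LX\log(2X)\big(e^{-X/\Lambda}+e^{-cM}\big)\Big]=o\Big(\frac{M\sigma^2}a\Big).$$
Also CRB-S $\le M\sigma^2/a$ with probability tending to one. By Markov's inequality and (6), the MSE is at most CRB-S $+\,o(M\sigma^2/a)$ with probability tending to one. It remains to find $a$ in each case. We may assume $|V_\varepsilon|\le2\varepsilon M$, since this fails with exponentially small probability.

(a) By [22, Lemma 5.1], condition (3) implies $G_S\succeq(N/4)I$ for a fixed $S$ with $|S|<N$, except with probability $2\cdot24^{|S|}e^{-Nc_0(1/4)}$. For small $\varepsilon$, we may therefore take $a=N/4$.

(b) Put $u=\delta/(8b)$ and $\varepsilon=\delta/16$. The Gram matrix of $A_0$ on $\tau$ has at most $\delta M/8$ eigenvalues in $[0,u]$. By Lemma A.1, the corresponding eigenspace $E$ on $\tau\cup V_\varepsilon$ has dimension at most $\delta M/4$.

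The appended block $\Phi$ is independent of $E$. The singular values of a standard Gaussian $m\times k$ matrix lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [23]. Outside an exponentially unlikely event, therefore, $\|\Phi\|\le3$ and $\|\Phi x\|\ge\sqrt\delta\|x\|/4$ on $E$.

Let $x=x_1+x_2$ be supported in $\tau\cup V_\varepsilon$, with $x_1\in E$ and $x_2\perp E$. Then
$$\|A_0x\|\ge\sqrt u\,\|x_2\|,\qquad\|\Phi x\|\ge\tfrac14\sqrt\delta\,\|x_1\|-3\|x_2\|.$$
Together these give $\|Ax\|^2\ge a\|x\|^2$ with $a=a(b,\delta)>0$. Appending rows cannot increase CRB-S, which completes the proof. ∎

In (a), the range of $\alpha$ does not depend on $\beta$, and the entries of $A$ need not be independent.

## IV. Conclusion

We bounded the cost of an unknown support for an arbitrary matrix and an arbitrary support, assuming admissible amplitudes, or fixed amplitudes of bounded range with random column gains. The cost is controlled by the genie-aided problem on a slight random enlargement of that support. In the large-system, high-SNR limit, finiteness of the Cramér–Rao bound there suffices to achieve the bound on the support itself.

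Two limitations remain. The constant $\Lambda=(B/\varepsilon)^{O(1/\varepsilon)}$ is far too large for numerical use, and it grows with the dynamic range. Also, the estimator searches over all supports, so the practical estimator asked for in [1], [2] is not provided here.

## Appendix

**Lemma A.1.** *Let $\varphi:[0,\infty)\to[0,b]$ be nonincreasing. Adding one index to $S$ increases $\operatorname{Tr}\varphi(G_S)$ by an amount in $[0,b]$.*

*Proof.* Let $x_k$ and $x_k'$ be the eigenvalues before and after, in increasing order. Cauchy interlacing gives $x_k'\le x_k\le x_{k+1}'$. The first inequality shows that the sum does not decrease. The second shows that it increases by at most $\varphi(x_1')\le b$. ∎

**Lemma A.2.** *Let $R$ be distributed as $V_\vartheta$, with $0<\vartheta<1$, and let $T$ be a fixed base set.*

*(a) For every set $U$ and every real function $F$ on the supersets of $T$,*
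$$\mathbb E_RF(T\cup U\cup R)\le|U\setminus T|\log(1/\vartheta)+\log\mathbb E_Re^{F(T\cup R)}.$$

*(b) Suppose adding an index always increases $F$ by an amount in $[0,1]$. If $\vartheta=(e^{pa}-1)/(e^a-1)$, with $a>0$ and $0<p<1$, then*
$$\log\mathbb E_Re^{aF(T\cup R)}\le a\,\mathbb EF(T\cup V_p).$$

*Proof.* Restricting the expectation to the event $U\setminus T\subseteq R$ gives
$$\mathbb E_Re^{F(T\cup R)}\ge\vartheta^{|U\setminus T|}\,\mathbb E_Re^{F(T\cup U\cup R)}.$$
Part (a) follows by Jensen's inequality.

For (b), the function $x\mapsto\log(1-\vartheta+\vartheta e^{ax})$ is convex, with values $0$ at $x=0$ and $pa$ at $x=1$. It is therefore at most $pax$ on $[0,1]$. For $j\notin S$ this gives
$$(1-\vartheta)e^{aF(S)}+\vartheta e^{aF(S\cup\{j\})}\le e^{aF_1(S)},\qquad F_1(S)=(1-p)F(S)+pF(S\cup\{j\}).$$
The increments of $F_1$ in the remaining indices again lie in $[0,1]$. Repeat this step for every index outside $T$. ∎

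**Lemma A.3.** *In the units of Section II, let $s$ be admissible, and let $\Gamma$ and $\Sigma$ be symmetric matrices with $\Gamma H\Gamma\preceq\Sigma$. For every nonnegative convex function $\psi$,*
$$\mathbb E\psi(\Gamma z)\le\mathbb E\psi(u),\qquad u\sim N(0,2\Sigma).$$

*Proof.* Replacing a centered variable in $[-1,1]$ by a random sign can only increase the expectation of a convex function. The same holds when a random sign is replaced by $\sqrt{\pi/2}\,\xi$ with $\xi\sim N(0,1)$, because $\operatorname{sign}\xi=\mathbb E[\sqrt{\pi/2}\,\xi\mid\operatorname{sign}\xi]$.

Make these replacements in each coordinate of $s$. Then $\Gamma z$ becomes a centered Gaussian vector with covariance $\Gamma(A^TA+\frac\pi2I)\Gamma\preceq2\Sigma$. Adding an independent centered Gaussian vector to reach covariance $2\Sigma$ can only increase the expectation. ∎

## References

[1] B. Babadi, N. Kalouptsidis, and V. Tarokh, "Asymptotic achievability of the Cramér–Rao bound for noisy compressive sampling," *IEEE Trans. Signal Process.*, vol. 57, no. 3, 2009. See also their correction, arXiv:1509.04375.

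[2] R. Niazadeh, M. Babaie-Zadeh, and C. Jutten, "On the achievability of Cramér–Rao bound in noisy compressed sensing," arXiv:1006.2513.

[3] M. Akçakaya and V. Tarokh, "Shannon-theoretic limits on noisy compressive sampling," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[4] Z. Ben-Haim and Y. Eldar, "The Cramér–Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, vol. 58, no. 6, 2010.

[5] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," arXiv:1111.6822.

[6] D. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," arXiv:1112.0708.

[7] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," arXiv:1208.5269.

[8] Z. Ben-Haim, Y. Eldar, and M. Elad, "Coherence-based performance guarantees for estimating a sparse vector under random noise," *IEEE Trans. Signal Process.*, vol. 58, no. 10, 2010.

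[9] E. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

[11] Y. Guo, Z. Zhu, and J. Fan, "Best subset selection is robust against design dependence," arXiv:2007.01478.

[12] J. Tropp, "The sparsity gap: Uncertainty principles proportional to dimension," in *Proc. CISS*, 2010.

[13] A. Rudra and S. Uurtamo, "Two theorems in list decoding," arXiv:1001.1781.

[14] A. Samorodnitsky, "An upper bound on $\ell_q$ norms of noisy functions," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[15] A. Samorodnitsky and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," arXiv:2008.07236.

[16] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, 2011.

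[17] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[18] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[19] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[20] Z. Bai and J. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[21] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543.

[22] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, no. 3, 2008.

[23] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.
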